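# Every Join Aggregate Is as Hard as Its Hardest Binary Part: Near-Optimal Multi-Pass Streaming Space for Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skimmed sketches estimate the size of an equi-join of two streams by treating dense frequencies directly and approximating the rest. We ask how much memory is needed for an *arbitrary* join aggregate, that is, for the sum of any $[-1,1]$-valued function $M$ over the cross product of a fixed number $t$ of streams. We answer this question for algorithms that make several passes and have additive error $\epsilon$ times the size of the cross product. The answer is a number $\kappa(M,\epsilon)$, defined by low-rank approximation of the two-stream queries that remain when the other $t-2$ streams are fixed. We show that (1) $t$ passes and $\kappa\cdot\mathrm{polylog}$ bits suffice, even with deletions and with no prior knowledge of the data, and (2) every $p$-pass algorithm needs $\Omega(\kappa/(p\log(2/\epsilon)))$ bits, even on insert-only streams of length $O(\epsilon^{-2})$. Space here means the memory retained between stream elements; access to $M$ and computation are not charged. The same bounds determine, up to polylogarithmic factors and for every bounded function, the communication needed to estimate its expectation under separately held distributions.

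## 1 Introduction

Stream queries often combine more than two inputs, and their join conditions need not be equalities. They may involve distances, set containment, or user-defined functions, and the joined tuples may be weighted by an arbitrary expression. Every such COUNT or SUM query over streams $F_1,\dots,F_t$ has the form

$$J=\sum_{x_1,\dots,x_t} M(x_1,\dots,x_t)\,f_1(x_1)\cdots f_t(x_t),$$

where $f_i$ is the frequency vector of $F_i$. We scale the *kernel* $M$ to take values in $[-1,1]$. Random sampling estimates $J$ within $\epsilon\prod_i|F_i|$ from $O(\epsilon^{-2})$ elements, but many kernels allow far smaller synopses. We would like to know the best possible size for each kernel.

**Previous Work.** Alon et al. [1] introduced sketches for join sizes, and Dobra et al. [2] extended them to multi-way equi-joins; see [3] for recent progress on cyclic queries. The skimmed sketches of Ganguly, Garofalakis and Rastogi [4] achieve the error above for a binary equi-join in one pass and about $1/\epsilon$ space. They adapt bifocal sampling [5], which needs repeated access to the data. The authors of [4] remark that their method extends to multi-join aggregates, but their optimality result concerns only the binary equi-join.

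The closest earlier work is by Gopalan, Meka, Raghavendra, Singhal and Wigderson [6], who study $t=2$ as a communication problem. Their debiasing protocol uses about $1/\epsilon$ words for every kernel. They also give a spectral lower bound, and tight bounds for particular kernels, such as $\epsilon^{-2/3}$ for equality. Their upper and lower bounds do not match for a general kernel. We know of no earlier characterization for general kernels, even for two streams.

**Our Contributions.** We determine the multi-pass space of every join aggregate up to polylogarithmic factors. Throughout, $t$ is fixed, the error is additive, and only the memory retained between stream elements is counted.

- **AN OPTIMAL SKIMMING ALGORITHM FOR EVERY KERNEL.** We define a parameter $\kappa(M,\epsilon)$ and give a $t$-pass algorithm that uses $\tilde O(\kappa)$ bits and handles deletions (Theorem 1). With any polylogarithmic number of passes, at most a polylogarithmic factor can be saved (Theorem 3).
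- **MULTI-WAY JOINS COST NO MORE THAN BINARY ONES.** The parameter $\kappa$ looks at only two streams at a time. Interactions among three or more streams therefore add at most a polylogarithmic factor. This is the main technical result.
- **CONSEQUENCES FOR DISTRIBUTED ESTIMATION.** Up to polylogarithmic factors, every exponent of $1/\epsilon$ strictly between $2/3$ and $1$ is attained by a Boolean predicate, even by one with maximal-order randomized communication complexity. This answers two questions of [6]. We also show that the exponent for set disjointness is $1$.

The results are information-theoretic. We do not obtain the fast updates of [4], and we report no experiments.

## 2 Streams and Join Kernels

### 2.1 The Stream-Processing Model

The $t\ge2$ streams contain at most $n$ insertions and deletions of values from $[m]$, where $m\ge 2$. Their final frequency vectors are nonnegative and nonzero. Write $\mu_i=f_i/|F_i|$. We identify $M:[m]^t\to[-1,1]$ with its multilinear form, so that $J=M(\mu_1,\dots,\mu_t)\prod_i|F_i|$. For $0<\epsilon\le1/2$, an algorithm *$\epsilon$-estimates* $M$ if it returns $M(\mu_1,\dots,\mu_t)\pm\epsilon$ with probability at least $2/3$.

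The *space* of an algorithm is the number of bits it retains from one stream element to the next, including between passes. It may consult $M$ and perform any computation when updating this state. Constants may depend on $t$. The notation $\tilde O$ hides a power of $\log(mn/\epsilon)$ whose exponent depends only on $t$.

For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For matrices we write $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The coordinates of a tensor are called *modes*. Its *grid average* over given samples, one sample per mode, is its average over their Cartesian product.

We use three known facts.

- **Sampling [7].** One pass and $\tilde O(1)$ bits produce a sample from $\mu_i$, up to variation distance $(\epsilon/mn)^c$ for any constant $c$, even with deletions. This distance is negligible below, and we treat samples as exact.
- **Grid variance [8].** Let $\psi$ be a vector-valued function of independent variables $(x_i)_{i\in I}$, and let $\hat\psi$ be its grid average over $N$ independent draws of each variable. The Hoeffding decomposition gives
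$$\mathbf E\|\hat\psi-\mathbf E\psi\|^2\le\sum_{\emptyset\ne S\subseteq I}N^{-|S|}\,\mathbf E\big\|\mathbf E[\psi\mid x_S]\big\|^2. \tag{1}$$
- **Gap-Hamming [9].** Two players holding $a,b\in\{\pm1\}^d$ need $\Omega(d)$ bits of randomized communication to distinguish $\langle a,b\rangle\ge\sqrt d$ from $\langle a,b\rangle\le-\sqrt d$.

### 2.2 The Residual of a Kernel

Choose distributions $\mu_1,\dots,\mu_t$ and two modes $i\ne j$. Averaging $M$ over all other modes leaves a matrix $A(x_i,x_j)$, which we call a *binary part* of $M$. Define

$$\mathrm{res}_k(M)^2=\max_{i\ne j,\ \mu_1,\dots,\mu_t}\ \ \min_{\mathrm{rank}\,L\le k}\ \mathbf E_{x\sim\mu_i,\,y\sim\mu_j}\big(A(x,y)-L(x,y)\big)^2,$$

$$\boxed{\ \kappa(M,\epsilon)=\min\{k\ge1:\ \mathrm{res}_k(M)\le\epsilon k\}.\ }$$

Thus $\kappa(M,\epsilon)$ is the maximum of $\kappa(A,\epsilon)$ over the binary parts $A$ of $M$. Since $\mathrm{res}_k\le1$, we have $\kappa\le\lceil1/\epsilon\rceil$.

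**Lemma 1.** *Suppose $\mathrm{res}_k(M)\le\epsilon k$, and let $k_0=2^tk$.*

*(a) Substitute signed vectors $v_l$ in all modes except $i,j$. For any nonnegative weights $\omega_i,\omega_j$, each of total mass at most 1, the resulting matrix is within $\epsilon k\prod_l\|v_l\|_1$ of rank $k_0$ in $L_2(\omega_i\times\omega_j)$.*

*(b) The residual does not increase when some modes are averaged under fixed distributions, leaving at least two, or when $M$ is set to zero outside a box $B_1\times\dots\times B_t$.*

*Proof.* For (a), split each $v_l$ into its positive and negative parts, and add the rank-$k$ approximations of the $2^{t-2}$ resulting matrices. For (b), each new binary part is a binary part of $M$, scaled by a number in $[0,1]$, with some rows and columns set to zero. □

## 3 Intuition Underlying the Algorithm

Suppose that we store a sparse vector $\nu_i$ as a proxy for each $\mu_i$. By inclusion–exclusion,

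$$M(\mu_1,\dots,\mu_t)=M(\mu_1-\nu_1,\dots,\mu_t-\nu_t)+\sum_{\emptyset\ne S\subseteq[t]}(-1)^{|S|+1}M(\nu_S,\mu_{[t]\setminus S}). \tag{2}$$

Each term in the sum is an aggregate over fewer streams, which later passes can estimate. If each $\nu_i$ is the empirical distribution of $N$ samples, the first term is $O(N^{-t/2})$. For $t=2$, this is the debiasing of [6].

Skimming makes the first term smaller. We choose a low-dimensional space $U_i$ of functions on $[m]$ and correct $\nu_i$ so that it agrees with $\mu_i$ on $U_i$. Every component of $M$ of the form $u(x_i)\cdot(\text{anything else})$, with $u\in U_i$, then drops out. In [4], the role of $U_i$ is played by the indicators of the dense values.

*Example 1.* Let $M=\mathbf 1[x_1=\dots=x_t]$ and $m\ge4/\epsilon$. Fewer than $k$ values have mass above $t/k$ in some stream. Removing them gives $\mathrm{res}_k^2\le(t/k)^{2t-3}$. Uniform distributions on $2k$ common values give $\mathrm{res}_k^2\ge k(2k)^{-(2t-2)}$. Hence $\kappa=\Theta(\epsilon^{-2/(2t-1)})$. For $t=2$ this is $\epsilon^{-2/3}$, whereas one pass needs $\Omega(1/\epsilon)$ bits by the standard reduction from indexing. □

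A general kernel presents two difficulties. First, we are told only that its binary parts are nearly of low rank, and we must find directions to skim in a $t$-dimensional tensor. Section 4.1 shows that such directions exist. Second, the residual may be dominated by rare tuples that no small sample contains. Section 4.2 shows that removing a small fraction of the *domain* eliminates these tuples. The removed values are then treated separately.

## 4 Join-Aggregate Estimation by Skimming

In this section, $k\le2/\epsilon$ is any positive integer with $\mathrm{res}_k(M)\le\epsilon k$.

### 4.1 Tensors with No Dense Directions

For a tensor $T$ and a set $I$ of modes, let $G_I(T)$ be the Gram matrix of the flattening of $T$ whose rows are indexed by $I$. Its trace is $\|T\|^2$, and $G_i(T)=\mathrm{tr}_w\,G_{iw}(T)$, where $\mathrm{tr}_w$ is the partial trace. Applying an orthogonal projection to modes outside $I$ can only decrease $G_I$ in the semidefinite order.

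The next lemma is a consequence of an operator form of weak monotonicity of quantum entropy, due to Lin, Kim and Hsieh [10]. We give a direct proof.

**Lemma 2.** *Let $\Phi\succeq0$ act on modes $(i,w)$ and $\Psi\succeq0$ on modes $(j,w)$. As operators on all three modes,*
$$\|\Psi^{1/2}\Phi^{1/2}\|_{op}^2\le\|\mathrm{tr}_w\Phi\|_{op}\,\|\mathrm{tr}_w\Psi\|_{op}.$$

*Proof.* Write $\Phi=\sum_a\mathrm{vec}(A_a)\mathrm{vec}(A_a)^\top$, where the columns of $A_a$ are indexed by $w$. Then $\mathrm{tr}_w\Phi=\sum_aA_aA_a^\top$. Write $\Psi$ in the same way using matrices $B_b$. The norm in question is the supremum, over $\sum_a\|\alpha_a\|^2=\sum_b\|\beta_b\|^2=1$, of

$$\Big\langle\sum_aA_a\otimes\alpha_a,\ \sum_bB_b\otimes\beta_b\Big\rangle=\sum_{a,b}\langle A_a^\top\beta_b,\ B_b^\top\alpha_a\rangle.$$

Here $\alpha_a$ lies in mode $j$ and $\beta_b$ in mode $i$. By Cauchy–Schwarz, the square of this sum is at most $\sum_b\beta_b^\top(\mathrm{tr}_w\Phi)\beta_b\cdot\sum_a\alpha_a^\top(\mathrm{tr}_w\Psi)\alpha_a$. □

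Let each mode carry a positive weight vector $\omega$ of total mass at most 1. A *probe of length $K$* is a random vector

$$g=K^{-1/2}\sum_{a=1}^K\pm\, e_{z_a}/\sqrt{p(z_a)},$$

where the signs are independent and uniform, and the $z_a$ are independent draws from a distribution $p\ge\omega/2$. Note that $\mathbf E\,gg^\top=I$. A *probing* contracts modes with probes, one at a time, until a matrix remains. Each mode and probe distribution may depend on the earlier outcomes.

For a set $A$ of modes, let $\mathrm{dist}_{A,K}(T)$ be the minimum of $\|\bigotimes_{i\in A}(I-P_i)\,T\|$ over orthogonal projections $P_i$ of rank at most $K$. For a matrix, $\mathrm{dist}_K$ denotes Frobenius distance from rank $K$.

**Lemma 3.** *For every $s\ge2$ and $\beta\in(0,1]$ there are an integer $C$ and a constant $c>0$ with the following property. Let $T$ have $s$ modes, and suppose that $\mathrm{dist}_{A,Ck_0}(T)\ge\beta\|T\|$ for a set $A$ of $s-1$ modes. Then some probing, with probes of length at most $Ck_0$, yields a matrix $H$ with*
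$$\mathbf E\,\mathrm{dist}_{k_0}(H)^2\ge c\|T\|^2.$$

*Proof.* We use induction on $s$; the case $s=2$ is immediate. The order in which modes are contracted is modelled on maximum-adjacency orderings [11].

Let $s\ge3$ and $\|T\|=1$, and let $w$ be the mode outside $A$. Put $\gamma=\beta^2/(4s)$ and $\beta'=\gamma^2/\sqrt8$. Let $K'=C(s-1,\beta')\,k_0$, and choose $K=Ck_0$ so large that

$$\zeta:=\big((3+2s)K'/K\big)^{1/4}\le\gamma^2/(2s).$$

Obtain $X$ from $T$ by projecting out the top $K$ eigenvectors of $G_j(T)$ in each mode $j\in A$. Then $\langle T,X\rangle=\|X\|^2\ge\beta^2$, and $G_j(X)\preceq I/K$ for $j\in A$.

*Claim.* There are a mode $i\in A$ and tensors $X'$ and $X_j$, for $j\in A\setminus\{i\}$, all of norm at most 1, such that

$$\langle T,X'\rangle-\sum_j\|X'-X_j\|\ge\gamma^2,\qquad \|G_j(X_j)\|_F^2\le \frac1K,\qquad \|G_{jw}(X_j)\|_F^2\le\frac1K. \tag{3}$$

Let $\Pi_j$ project onto the eigenvectors of $G_{jw}(X)$ with eigenvalue above $1/K$. Its rank is at most $K$.

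Suppose first that $\|\Pi_jX\|\le\gamma$ for all $j\in A$. Take any $i$, and set $X'=X$ and $X_j=(I-\Pi_j)X$. Both Gram matrices in (3) have trace at most 1 and operator norm at most $1/K$. Also $\beta^2-s\gamma\ge\gamma^2$. So (3) holds.

Otherwise, choose $i$ with $\|\Pi_iX\|>\gamma$, and set $X'=X_j=\Pi_iX$. This tensor lies in the range of the projection defining $X$, so $\langle T,X'\rangle=\langle X,X'\rangle>\gamma^2$. We still have $G_l(X')\preceq I/K$ for every $l\in A$. Since $G_{iw}(X')$ has rank at most $K$, a singular value decomposition gives $X'=G_{iw}(X')^{1/2}Z$ with $\|Z\|^2\le K$. By Lemma 2,

$$\|G_{jw}(X')\|_F^2=\|G_{jw}(X')^{1/2}X'\|^2\le K^{-2}\|Z\|^2\le1/K.$$

This proves the claim.

Let $B_{jz}$ be the slice of $X_j$ at value $z$ of mode $w$, flattened along mode $j$. Choose a distribution with

$$p(z)\ge\frac{\omega(z)}2+\frac1{2s}\sum_j\|B_{jz}\|_F^2,$$

and contract mode $w$ with the corresponding probe $g$ of length $K$. The fourth moment of $g$ consists of three pairings and a diagonal term. One pairing contributes $\|G_j(X_j)\|_F^2$. The other two contribute at most $\sum_{z,z'}\|B_{jz}B_{jz'}^\top\|_F^2=\|G_{jw}(X_j)\|_F^2$ each. Therefore

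$$\mathbf E\|G_j(X_j(g))\|_F^2\le\frac3K+\frac1K\sum_z\frac{\|B_{jz}\|_F^4}{p(z)}\le\frac{3+2s}K.$$

It follows that $\mathbf E\|P_jX_j(g)\|^2\le\zeta^2$ for any projection $P_j$ of rank at most $K'$ in mode $j$, even one depending on $g$.

Choose the $P_j$ that attain $\mathrm{dist}_{A\setminus\{i\},K'}(T(g))$, and put $Q=\bigotimes_j(I-P_j)$. Using $\mathbf E\,gg^\top=I$ and Cauchy–Schwarz,

$$\langle T,X'\rangle=\mathbf E\langle T(g),X'(g)\rangle\le\big(\mathbf E\|QT(g)\|^2\big)^{1/2}+\sum_j\big(\|X'-X_j\|+\zeta\big).$$

By (3), $\mathbf E\|QT(g)\|^2\ge\gamma^4/4=2\beta'^2$. Let $\mathcal G$ be the event that $\|QT(g)\|\ge\beta'\|T(g)\|$. Since $\mathbf E\|T(g)\|^2=1$, we get $\mathbf E[\|T(g)\|^2\mathbf 1_{\mathcal G}]\ge\beta'^2$. On $\mathcal G$, continue with the probing supplied by induction. Otherwise continue arbitrarily. This gives $c=\beta'^2c(s-1,\beta')$. □

Now let $D=D_1\times\dots\times D_t$ be a box, with positive weights $\omega_i$ of total mass at most 1 on $D_i$. Let $U_i$ be spaces of functions on $[m]$. Write $W_i=\mathrm{diag}(\sqrt{\omega_i})$, and let $Q_i$ project $\mathbb R^{D_i}$ onto the orthogonal complement of $W_iU_i$. The *skimmed tensor* and its *energy* are

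$$T=\Big(\bigotimes_iQ_iW_i\Big)M|_D,\qquad \mathcal E(D,U)=\|T\|^2.$$

**Lemma 4.** *If every $U_i$ has dimension at most $r$, then*
$$\mathcal E(D,U)=O\Big(\sqrt k\,\max_i\|G_i(T)\|_F+\epsilon^2k^2(k+r)^{t-2}\Big).$$

*Proof.* Let $K=C(t,1/2)\,k_0$. We may assume $\|T\|^2\ge2t\sqrt K\max_i\|G_i(T)\|_F$. A rank-$K$ projection in mode $i$ captures energy at most $\sqrt K\|G_i(T)\|_F$. Hence Lemma 3 applies with $\beta=1/2$.

The matrix $H$ that it produces is obtained from $M$ by substituting the vectors $v_l=W_lQ_lg_l$ in the probed modes, and then weighting and projecting the remaining two. By Lemma 1(a),

$$\mathrm{dist}_{k_0}(H)^2\le\epsilon^2k^2\prod_l\|v_l\|_1^2.$$

Every probe satisfies $\|W_lg_l\|_1\le\sqrt{2K}$. Also $\|W_l(I-Q_l)g_l\|_1\le\|(I-Q_l)g_l\|$, whose square has mean at most $r$. Thus $\mathbf E\|v_l\|_1^2\le4K+2r$, conditionally on the earlier probes. Taking expectations proves the lemma. □

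### 4.2 Finding the Dense Directions from Samples

Let $\ell=\lceil C_t\log(m/\epsilon)\rceil$ for a sufficiently large constant $C_t$, and set

$$\lambda=\ell^{t+3},\quad q=k\lambda^{2t+8},\quad r=\ell q,\quad N=q\lambda^3,\quad N'=\ell N,\quad \Delta=\epsilon^2k^2N^{t-2}.$$

We have not optimized these choices. Note that $N'=\tilde O(k)$.

Procedure SKIMBOX (Fig. 1) works on a box $B$. Let $u_i$ be uniform on $B_i$, and let $\omega_i=(\mu_i+u_i)/2$. All points in mode $i$ are drawn afresh from $\omega_i$.

**Procedure** SKIMBOX($B$)
**Input:** A box $B$ and samples from $\mu_1,\dots,\mu_t$.
**Output:** A box $D\subseteq B$ and interpolation vectors for its values.

1. Set $D_i:=B_i$ and $U_i:=\{0\}$ for all $i$.
2. Repeat Steps 3–5 for $\ell$ rounds.
3. *Interpolate.* In each mode $i$, draw $z_1,\dots,z_N$. For $x\in D_i$, let $c_x\in\mathbb R^N$ be the shortest vector such that $h(x)=\sum_ac_x(a)(\mathbf 1_{D_i}h)(z_a)$ for all $h\in U_i$. Then drop every $x$ for which $c_x$ does not exist or $\|c_x\|>1$. Put $v_x=e_x-\sum_ac_x(a)e_{z_a}$. Define $R(x_1,\dots,x_t)=M(v_{x_1},\dots,v_{x_t})$ on the current box $D$, and $R=0$ outside it.
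4. *Drop heavy tuples.* For each nonempty $S\subseteq[t]$, largest first, draw $N'$ points in each mode outside $S$. Let $Y(x_S)$ be the sum of $R(x_S,\cdot)^2$ over their grid. Find the least $w\ge0$ for which there are sets $C_i\subseteq D_i$, for $i\in S$, that have $\sum_iu_i(C_i)\le1/\lambda$ and meet every tuple with $Y(x_S)>w$. Drop these sets.
5. *Sketch.* For each $i$, draw $N$ points in each other mode, forming a grid $\Gamma$. Add to $U_i$ the $q$ functions $h_l(x)=|\Gamma|^{-1/2}\sum_{y\in\Gamma}\xi_{l,y}R(x,y)$. For each $l$, use a fresh family of four-wise independent signs $\xi_{l,y}$.
6. Perform Step 3 once more. Return $D$ and the vectors $c_x$.

**Fig. 1.** Skimming a kernel on most of a box.

Write $\|R\|_\omega^2$ for the mean of $R^2$ under $\omega_1\times\dots\times\omega_t$. Step 3 is analyzed by a leave-one-out argument in the style of Forster and Warmuth [12].

**Lemma 5.** *Let $\mathcal E$ be the energy before Step 3. Then $\mathbf E\|R\|_\omega^2\le4^t\mathcal E$, and the expected $u_i$-mass dropped in mode $i$ is at most $4r/N$.*

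*Proof.* Fix a mode and draw a further point $z_{N+1}=x$. Let $\Pi$ project $\mathbb R^{N+1}$ orthogonally to the evaluation vectors of the functions in $\mathbf 1_{D_i}U_i$. Let $e$ be the last basis vector.

For $x\in D_i$, the vector $(-c_x,1)$ is the shortest vector in the range of $\Pi$ with last entry 1. It therefore equals $\Pi e/\Pi_{ee}$, and $x$ is kept exactly when $\Pi_{ee}\ge1/2$. Exchangeability gives $\mathbf E(1-\Pi_{ee})\le r/(N+1)$. The bound on the dropped mass follows from Markov's inequality and $u_i\le2\omega_i$.

For any function $h$, let $\vec h$ list the values of $\mathbf 1_{D_i}h$ at the $N+1$ points. Again by exchangeability,

$$\mathbf E\big[\langle v_x,h\rangle^2\mathbf 1_{x\text{ kept}}\big]\le4\,\mathbf E(\Pi\vec h)_e^2=\frac{4\,\mathbf E\|\Pi\vec h\|^2}{N+1}\le4\|Q_iW_ih\|^2.$$

This is an inequality between quadratic forms in $h$. The modes are sampled independently, so taking tensor products proves the first assertion. □

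The next lemma controls the tuples that sampling would miss. If they cannot be removed cheaply, they form a large diagonal in a matrix that is nearly of low rank.

**Lemma 6.** *Fix $S$ with $|S|=s$ and fix the samples in Step 4. Let $\bar Y$ be the mean of $Y$ under $\prod_{i\in S}u_i$. Then*
$$w=O\big(N'^{\,s-1}\lambda^s\,\bar Y+\epsilon^2k^2N'^{\,2t-3}\big).$$

*Proof.* Suppose that the hypergraph of tuples with $Y>w'$ has no vertex cover of weight at most $1/\lambda$. It suffices to bound $w'$.

Rounding at $1/s$ shows that every fractional cover has weight above $1/(s\lambda)$. By linear programming duality, there is a distribution on these tuples whose $i$th marginal is at most $s\lambda u_i$. Draw $x^1,\dots,x^{N'}$ independently from it. For $I\subseteq[N']$, define

$$\mathrm{tot}(I)=\sum_{(a_i)\in I^S}Y\big((x_i^{a_i})_{i\in S}\big).$$

The terms with all indices equal give $\mathrm{tot}(I)\ge|I|w'$. Let $\mathrm{off}$ be the part of $\mathrm{tot}([N'])$ with all indices distinct. Its mean is at most $(s\lambda N')^s\bar Y$. Fix a draw for which $\mathrm{off}$ obeys this bound.

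Consider the subtensor of $R$ indexed by $I$ in the modes of $S$, and by the Step 4 samples in the other modes. Fix distinct $i,j\in S$. Contract all other modes with independent uniform sign vectors, obtaining a random $I\times I$ matrix $H$. Then $\mathbf E\|H\|_F^2=\mathrm{tot}(I)$, and $\mathbf E H_{aa}^2$ is the part of $\mathrm{tot}(I)$ with $a_i=a_j=a$.

Each contraction substitutes into $M$ a random signed sum of at most $N'$ vectors $v_x$. Since $c_x\in\mathbb R^N$ and $\|c_x\|\le1$, the squared $\ell_1$-norm of this sum has mean at most $2N'^2+2NN'\le4N'^2$. In each mode, the vectors $c_x$ span a space of dimension at most $r$. So replacing $v_x$ by $e_x$ in modes $i$ and $j$ changes $H$ by rank at most $2r$. Lemma 1(a), with empirical weights in these two modes, now gives

$$\mathbf E\,\mathrm{dist}_{k_0+2r}(H)^2\le\tau:=4^t\epsilon^2k^2N'^{\,2t-2}.$$

Let $P$ project onto the top $k_0+2r$ left singular vectors of $H$, and put $\delta=1/(4t^2)$. Call an index $a$ *exceptional* if $\Pr[P_{aa}>\delta]>9^{-t}/4$. Since $\mathrm{tr}\,P=O(r)$, only $O(r)$ indices are exceptional.

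The entry $H_{aa}$ has degree at most $t$ in the signs, so Bonami's lemma [13] gives $\mathbf EH_{aa}^4\le9^t(\mathbf EH_{aa}^2)^2$. For an unexceptional $a$, Cauchy–Schwarz shows that the event $P_{aa}>\delta$ contributes at most half of $\mathbf EH_{aa}^2$. Outside that event,

$$H_{aa}^2\le2\delta\|He_a\|^2+2\|(I-P)He_a\|^2.$$

Hence the unexceptional indices satisfy $\sum_a\mathbf EH_{aa}^2\le4\delta\,\mathrm{tot}(I)+4\tau$.

Delete the exceptional indices of every pair $i,j$, leaving a set $I'$. Every term of $\mathrm{tot}(I')$ has either distinct indices or an equal pair. Thus

$$\mathrm{tot}(I')\le\mathrm{off}+\tfrac12\mathrm{tot}(I)+2t^2\tau.$$

Repeat this $\ell$ times, starting from $I=[N']$. At most $O(\ell r)\le N'/2$ indices are deleted. The initial total is at most $N'^t(1+\sqrt N)^{2t}\le2^\ell\epsilon^2$, by the choice of $\ell$. We conclude that $N'w'/2=O(\mathrm{off}+\tau)$. □

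**Lemma 7.** *With probability $1-O(\ell/\lambda)$, SKIMBOX returns a box with $|D_i|\ge(1-\ell^{-t}/2)|B_i|$ for all $i$, and its final tensor satisfies $\|R\|_\omega^2=O(\lambda\Delta)$.*

*Proof.* Each use of Markov's inequality below has failure probability $1/\lambda$. By Lemma 5, Step 3 drops mass at most $4r\lambda/N\le1/\lambda$. The total mass dropped is therefore $O(\ell/\lambda)\le\ell^{-t}/2$.

Consider a round that starts with energy $\mathcal E$. Lemma 5 gives $\|R\|_\omega^2=O(\lambda\mathcal E)$. Define the loads

$$\eta_S(x_S)=\mathbf E_\omega[R^2\mid x_S].$$

We claim that after Step 4, for every nonempty $S$ and every $x_S$,

$$\eta_S(x_S)\le bN^{|S|-1},\qquad\text{where } b=O\big(\lambda^{t+3}(\mathcal E+\Delta)\big). \tag{4}$$

Dropping values only lowers the loads, so we argue by downward induction on $s=|S|$. Markov's inequality gives $\bar Y=O(\lambda N'^{\,t-s}\|R\|_\omega^2)$. By Lemma 6,

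$$w=O\big(\lambda^{t+3}(\mathcal E+\Delta)N^{t-1}\big).$$

For $s=t$ we have $Y=\eta_S$, and (4) follows.

For $s<t$, suppose that (4) holds with a bound $b'$ for all larger sets. Split the samples into $\ell$ groups of $N$ per mode. By (1), the grid average of $R(x_S,\cdot)^2$ in one group has variance at most $2^tb'N^{s-1}\eta_S(x_S)$. If $\eta_S(x_S)\ge2^{t+3}b'N^{s-1}$, this average is at least $\eta_S(x_S)/2$ with probability at least $1/2$. Except with probability $m^t2^{-\ell}\le1/\lambda$, every such tuple therefore has $Y(x_S)\ge N^{t-s}\eta_S(x_S)/2$. Surviving tuples have $Y\le w$, which proves (4).

Step 5 approximates a Gram matrix by sampling, as in [14]. Let $G_i=G_i\big((\bigotimes_jW_j)R\big)$, and define

$$\tilde G_i=\frac1q\sum_l(W_ih_l)(W_ih_l)^\top,\qquad \hat G_i=\mathbf E[\tilde G_i\mid\Gamma].$$

The matrix $\hat G_i$ is a grid average with mean $G_i$. The Frobenius norm of a positive semidefinite matrix is at most its trace. So (1) and (4) give

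$$\mathbf E\|\hat G_i-G_i\|_F^2\le\sum_{\emptyset\ne S\subseteq[t]\setminus\{i\}}N^{-|S|}\,\mathbf E\,\eta_S^2=O(b^2/N).$$

The same bound holds for the variance of $\mathrm{tr}\,\hat G_i$. Four-wise independence gives

$$\mathbf E\|\tilde G_i-\hat G_i\|_F^2\le\frac3q\,\mathbf E(\mathrm{tr}\,\hat G_i)^2=O(b^2/q).$$

By Markov's inequality, $\|G_i-\tilde G_i\|_F=O(b\sqrt{\lambda/q})$.

Let $Q_i$ and $T$ be the projections and the skimmed tensor after Step 5. Each coordinate of $c_x$, as a function of $x\in D_i$, lies in $U_i$. Hence $T=(\bigotimes_iQ_iW_i)R$, and so $G_i(T)\preceq Q_iG_iQ_i$. Since $Q_i\tilde G_i=0$, we get $\|G_i(T)\|_F\le\|G_i-\tilde G_i\|_F$. By Lemma 4, the new energy is

$$O\big(b\sqrt{k\lambda/q}+\Delta\big)=O\big(\lambda^{-1/2}\mathcal E+\Delta\big)\le\mathcal E/2+O(\Delta).$$

The initial energy is at most 1, so after $\ell$ rounds it is $O(\Delta)$. Apply Lemma 5 once more for Step 6. □

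**Lemma 8.** *With probability $1-O(\ell^{-2})$, at most $\ell^t$ calls to SKIMBOX partition $[m]^t$ into at most $\ell^t$ boxes, each contained in the output of a call satisfying Lemma 7.*

*Proof.* We prove the following by induction on $j$. For any box $B$, at most $\ell^j$ calls partition a set

$$B_1\times\dots\times B_j\times D_{j+1}\times\dots\times D_t$$

into at most $\ell^j$ such boxes, where $|D_i|\ge(1-\ell^{j-t}/2)|B_i|$. The case $j=0$ is Lemma 7.

For the inductive step, apply the statement for $j$ repeatedly, each time replacing side $j+1$ by its uncovered part. That part at least halves each time, so $\ell$ repetitions cover it. For each $i>j+1$, intersect the sets $D_i$ obtained and trim the boxes accordingly. The lost fractions add, as required. A union bound over the calls finishes the proof. □

### 4.3 The Estimator and Its Analysis

**Procedure** ESTAGGREGATE($M,\epsilon,k$)
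**Input:** The streams, and samples collected in the first pass.
**Output:** An estimate of $M(\mu_1,\dots,\mu_t)$.

1. Build the partition of Lemma 8. Perform Steps 2 and 3 for all its boxes $B$ in parallel.
2. Let $\hat\mu_i$ be the empirical distribution of $N$ fresh samples from $\mu_i$. A superscript $B$ denotes restriction to $B_i$, without renormalization. In one pass, compute the $N$ counters $\theta_i=\sum_x(\mu_i^B-\hat\mu_i^B)(x)\,c_x$. Set $\nu_i=\hat\mu_i^B+\sum_a\theta_i(a)e_{z_a}$.
3. Apply (2) to $\mu^B$ and $\nu$. Discard the first term and estimate the others recursively.
4. Return the sum over all boxes.

**Fig. 2.** Estimating a join aggregate.

**Theorem 1.** *For every fixed $t\ge2$ and every kernel $M:[m]^t\to[-1,1]$, there is a $t$-pass algorithm that $\epsilon$-estimates $M$ on streams with deletions in space $\tilde O(\kappa(M,\epsilon))$.*

*Proof.* We prove a stronger statement by induction on $t$. For any $k$ as in this section, $\tilde O(k)$ samples taken in advance, $t-1$ further passes, and $\tilde O(k)$ space suffice.

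*The discarded terms.* By construction, $\mu_i^B-\nu_i=\sum_x(\mu_i^B-\hat\mu_i^B)(x)\,v_x$. The discarded term for $B$ is therefore

$$(R\mathbf 1_B)(\mu_1-\hat\mu_1,\dots,\mu_t-\hat\mu_t).$$

The vectors $\mu_i-\hat\mu_i$ are independent and centered, with covariance at most $\mathrm{diag}(\mu_i)/N$. Since $\mu_i\le2\omega_i$, the second moment of this term is at most

$$2^tN^{-t}\|R\|_\omega^2=O(\lambda\epsilon^2k^2/N^2).$$

With probability $1-1/\lambda$, its magnitude is at most $\epsilon/\lambda^2$. The total over all boxes is then at most $\epsilon/\lambda$.

*The recursive terms.* We have $\|\nu_i\|_1\le1+\sqrt N\|\theta_i\|$ and $\mathbf E\|\theta_i\|^2\le1/N$. Thus $\|\nu_i\|_1\le2\sqrt\lambda$ with probability $1-1/\lambda$. Split each $\nu_i$ into its positive and negative parts and normalize them. This leaves $O(\ell^t)$ aggregates over fewer streams, each with coefficient $O(\lambda^{t/2})$.

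Estimate each of them within $\epsilon'=\epsilon/\lambda^{t+1}$, using medians to reduce its failure probability to $1/\lambda$. By Lemma 1(b), every remaining kernel with at least two modes satisfies our hypothesis with $\epsilon'$ and $k'=k\lambda^{t+1}$. The total error is below $\epsilon/2$, and the total failure probability is $O(\ell^{-2})$.

*Passes.* An aggregate over one stream takes one counter and one pass. For $t\ge3$, the subproblems therefore take at most $t-2$ passes after Step 2. For $t=2$, they can share the pass of Step 2. Indeed, $\nu_1$ is supported on at most $2N$ points $x$ known before that pass, so it suffices to maintain $M(e_x,\mu_2^B)$ for these points, and symmetrically for $\nu_2$.

*Space.* The boxes and the vectors $c_x$ are functions of $M$, the samples, and $\tilde O(k)$ further random bits. We store only the samples and these bits. Round each counter increment to $O(\ell)$ bits of precision. Identity (2) holds exactly for the rounded $\nu_i$, and by multilinearity the rounding adds less than $\epsilon/2$ to the error. The recursion has depth at most $t$ and polylogarithmic branching. All samples, including those for subproblems, are collected in the first pass. □

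For queries that are at least as hard as a binary equi-join, two passes already achieve this bound.

**Theorem 2.** *For fixed $t$, two passes and space $\tilde O(\kappa(M,\epsilon)+\epsilon^{-2/3})$ suffice to $\epsilon$-estimate $M$ on streams with deletions.*

*Proof.* Let $\hat\mu_i$ be the empirical distribution of $N_0=\Theta(\epsilon^{-2/3})$ samples. Expand $M$ using $\mu_i=\hat\mu_i+(\mu_i-\hat\mu_i)$. Terms with three or more differences have second moment at most $N_0^{-3}$, and can be discarded. The other terms expand into $O(1)$ aggregates over at most two streams, with kernels known after the first pass. Apply Lemma 1(b) and the case $t=2$ above, whose first pass does not depend on the kernel. □

## 5 Optimality and Consequences

### 5.1 The Lower Bound

We use the spectral reduction of Gopalan et al. [6]. Applying it to a weighted, greedily chosen submatrix makes it tight for every kernel.

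**Theorem 3.** *Every $p$-pass algorithm that $\epsilon$-estimates $M$ in space $s\ge1$ satisfies*
$$ps=\Omega\big(\kappa(M,\epsilon)/\log(2/\epsilon)\big).$$
*This holds even for insert-only streams with $\lceil100\cdot2^t/\epsilon^2\rceil$ elements each.*

*Proof.* Put $k=\kappa-1$, $\eta=\epsilon k$, and $d=\lfloor k/(64\log_2(2/\epsilon))\rfloor$. We may assume $d\ge1$.

Since $\mathrm{res}_k(M)>\eta$, there are a binary part $A$ and a column distribution $\mu_j$ such that no $k$-dimensional subspace of $L_2(\mu_j)$ is within $\eta$ of every row. Choose $k$ rows in turn, each at distance above $\eta$ from the span of its predecessors. Let $A'$ consist of these rows, and let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $A'\,\mathrm{diag}(\sqrt{\mu_j})$. Then $\prod_l\sigma_l>\eta^k$ and $\sigma_1\le\sqrt k$.

If $\sigma_d<\eta/2$, then $\eta^k<k^{d/2}(\eta/2)^{k-d}$. This implies $2^k<(2/\epsilon)^d$, a contradiction. So $\sigma_d\ge\eta/2$.

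Let $y_l$ and $z_l$ be the left and right singular vectors. Given Gap-Hamming inputs $a,b\in\{\pm1\}^d$, the two players form

$$\alpha=\sum_{l\le d}a_ly_l/\sigma_l,\qquad \beta=\mathrm{diag}(\sqrt{\mu_j})\sum_{l\le d}b_lz_l.$$

Then $\alpha^\top A'\beta=\langle a,b\rangle$, with $\|\alpha\|_1\le2\sqrt{kd}/\eta$ and $\|\beta\|_1\le\sqrt d$.

Split $\alpha$ and $\beta$ into positive and negative parts and normalize them. Together with the fixed distributions defining $A$, this gives at most four aggregates. The players create streams of the stated length by sampling. By (1), this changes each aggregate by at most $\epsilon$ with probability $0.99$.

They run the algorithm a constant number of times, exchanging $O(ps)$ bits, and learn $\langle a,b\rangle$ within

$$2\epsilon\|\alpha\|_1\|\beta\|_1\le4d/\sqrt k\le\sqrt d/2.$$

Hence $ps=\Omega(d)$. □

Both proofs apply when $t$ players each hold one distribution and communicate by broadcast. In the upper bound, the players generate their own samples and counters. In the lower bound, one Gap-Hamming player simulates player $i$, and the other simulates everyone else.

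**Corollary 1.** *For fixed $t$, the randomized communication complexity of estimating $M(\mu_1,\dots,\mu_t)$ within $\epsilon$, counted as at least one bit, is $\kappa(M,\epsilon)$ up to factors polylogarithmic in $m/\epsilon$.*

### 5.2 Boolean Join Predicates

Gopalan et al. [6, Sec. 1.4] ask which exponents of $1/\epsilon$ other than $2/3$ and $1$ occur for Boolean functions of large rank. They also ask whether an exponent below 1 is compatible with maximal-order randomized communication complexity of the function itself.

**Corollary 2.** *For every $c\in(2/3,1)$ and all sufficiently large $m$, there is a predicate $M:[m]^2\to\{0,1\}$ such that $\kappa(M,\epsilon)$ is $\epsilon^{-c}$, up to a factor $O(\log m)$, for all $\epsilon\in[m^{-1/c},1/2]$. Evaluating $M(x,y)$ requires $\Omega(\log m)$ bits of randomized communication. The constants depend on $c$.*

*Proof.* Put $a=2/c-2\in(0,1)$. Let $M$ be block diagonal, padded with zeros, with one $h\times h$ block for each sufficiently large power of two $h\le m/2$. The entries of this block are independent Bernoulli variables with mean $\pi=h^{-a}$. Let $Z$ denote the block with $\pi$ subtracted from each entry.

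By Chernoff bounds and the matrix Bernstein inequality [15], we can fix each block so that:

- every $k\times k$ submatrix has $O(\pi k^2+k\log h)$ ones;
- $\|Z\|_F^2=\Omega(\pi h^2)$ and $\|Z\|_{op}^2=O(\pi h\log h)$.

For the upper bound, remove the blocks with $h\le k$, and the rows and columns of mass above $1/k$. This changes $M$ by rank at most $4k$. The weight of the remaining ones is bilinear in the two weight vectors, so it is largest when all weights are $0$ or $1/k$. The first property gives $\mathrm{res}_{4k}^2=O(k^{-a}\log m)$.

For the lower bound, take uniform distributions on one block. The second property gives $\mathrm{res}_k^2=\Omega(h^{-a})$ for some $k=\Theta(h/\log h)$. Choose $h$ to be a small constant multiple of $\epsilon^{-c}$.

Finally, weight the entries of the largest block in proportion to $|Z|$. Every rectangle then has discrepancy at most $h\|Z\|_{op}/\|Z\|_F^2=m^{-\Omega(1)}$. The discrepancy method [16] gives the last assertion. □

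For set disjointness, the bounds in [6] leave the exponent of $1/\epsilon$ between $2/3$ and $1$.

**Corollary 3.** *For every $\delta>0$ there is a constant $C_\delta$ such that the following holds. Estimating within $\epsilon$ the probability that sets drawn from two separately held distributions are disjoint needs $\Omega_\delta(\epsilon^{-1+\delta})$ bits, once the ground set has at least $C_\delta\log(1/\epsilon)$ elements.*

*Proof.* Let $A$ be the $0/1$ version of an $h\times h$ Hadamard matrix. At least $h-1$ of its singular values are at least $\sqrt h/2$. Represent each row by its set of zero positions and each column by a singleton. This embeds $A$ in disjointness on $h$ elements, and embeds $A^{\otimes v}$ in disjointness on $hv$ elements.

For $k=\lfloor(h-1)^v/2\rfloor$, uniform distributions give $\mathrm{res}_k^2\ge k(4h)^{-v}$. Hence $\kappa>k$ whenever $\epsilon\le(2h)^{-v}$. Take $v=\lfloor\log_{2h}(1/\epsilon)\rfloor$, choose $h$ to be a large power of two depending on $\delta$, and apply the reduction in Theorem 3. □

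## 6 Conclusions

For a fixed number of streams and additive error, the multi-pass space of a join aggregate is determined, up to polylogarithmic factors, by how well its binary parts can be approximated in low rank. Skimming attains this bound for every kernel once dense directions take the place of dense values. It does so with deletions and without advance statistics.

Three questions remain open: whether a number of passes independent of $t$ always suffices, for which kernels the skimming can be carried out with small working memory and fast updates, and what the corresponding characterization is for relative error.
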